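# Bounded sign-rank is NP-hard to recognize, even for total matrices of constant margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that for every constant $r$, it is NP-hard to distinguish total sign matrices of sign-rank at most $4845$ from total sign matrices of sign-rank greater than $r$. The matrices of the first kind can also be required to have constant randomized communication complexity.

- The unbounded-error communication complexity of a total function is therefore NP-hard to approximate within any constant factor.
- In learning theory, the dimension complexity of a total concept class remains hard to approximate when the class is promised to have constant margin.
- Unless $\mathsf{NP}=\mathsf{coNP}$, no lower bound method with efficiently checkable certificates can detect unbounded sign-rank on all total matrices of constant margin.

The reduction starts from the recent theorem of Fei, Minzer, and Wang on 4-to-1 games. Its main ingredient is a family of point–line configurations over the fields of a class field tower, whose Galois conjugates play the role of dictators in a long code.

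## 1 Introduction

Hatami, Hosseini, and Meng [HHM22] used the Borsuk–Ulam theorem to show that a *partial* sign matrix can have constant margin and unbounded sign-rank. They closed by asking about *total* matrices. They also called for new lower bound methods, since the available ones did not seem able to tell bounded from unbounded sign-rank once the margin is constant.

Behind both requests lies a more basic question: *is there any usable criterion that says which total matrices of constant margin have bounded sign-rank?* Such a criterion may be very lossy. It only has to be bounded exactly when sign-rank is bounded. We show that no efficient criterion exists unless $\mathsf P=\mathsf{NP}$.

> *It is NP-hard to distinguish total matrices with constant sign-rank and constant margin from total matrices with arbitrarily large sign-rank.*

Totality is the main difficulty. A reduction must write down every entry without knowing a satisfying assignment, so the representations coming from different assignments must agree on every entry. Galois conjugation provides this. Different real embeddings of a number field draw a point–line configuration in very different ways, but they all give the same incidence matrix. Number fields also provide the margin, because a nonzero algebraic integer cannot be small in most of its embeddings.

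### 1.1 Notation

All sign matrices are finite and total. We write $\mathbf{rk}_\pm(A)$ for the least $r$ such that $A_{xy}=\operatorname{sgn}\langle u_x,v_y\rangle$ for some vectors in $\mathbb R^r$. The margin $\mathrm m(A)$ is the supremum of $\min_{x,y}|\langle u_x,v_y\rangle|$ over such representations by unit vectors in any dimension. The public-coin bounded-error and private-coin unbounded-error communication complexities are $\mathrm R(A)$ and $\mathrm U(A)$.

We use standard facts about influences, Hermite polynomials, the Efron–Stein decomposition, and hypercontractivity [OD14].

### 1.2 Background

Paturi and Simon [PS86] showed that $\log\mathbf{rk}_\pm(A)\le \mathrm U(A)\le 2+\log\mathbf{rk}_\pm(A)$. The conditions $\mathrm m(A)=\Omega(1)$ and $\mathrm R(A)=O(1)$ are equivalent [LiS09], and the margin can be approximated by semidefinite programming [LMSS07].

Deciding whether $\mathbf{rk}_\pm(A)\le2$ is in $\mathsf P$, while deciding whether $\mathbf{rk}_\pm(A)\le3$ is NP-hard [BFG+09, BK15]. This gap of 3 versus 4 is the strongest published hardness result that we know. Lee and Shraibman [LeS09] asked whether sign-rank can be approximated efficiently. Alon, Moran, and Yehudayoff [AMY16] obtained the factor $O(n/\log n)$ for $n\times n$ matrices. Bhangale and Kopparty [BK15] asked whether constant additive error is achievable.

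The topological method of [HHM22] and its limits are studied further in [FHV26, BHH+26]. The hypercube, suggested in [HHM22] as a total example, turned out to have bounded sign-rank [GHIS25].

Our source of hardness is the following theorem. A *4-to-1 game* is a distribution on constraints $(u,v,\pi)$ on the edges of a bipartite graph, where each $\pi:\Sigma\to\Sigma'$ has fibres of size at most 4. A labelling satisfies a constraint if $\pi$ maps the label of $u$ to the label of $v$.

**Theorem 1.1** (Fei, Minzer, and Wang [FMW26]). *For every $\varepsilon>0$ there are finite alphabets for which it is NP-hard to distinguish satisfiable 4-to-1 games from those in which every labelling satisfies at most an $\varepsilon$ fraction of the constraints.*

### 1.3 Communication complexity

Call $A$ *$r$-simple* if it is an entrywise Boolean combination of $r$ matrices, each of sign-rank at most $r$. Every semialgebraic relation of bounded description complexity is $O(1)$-simple.

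**Theorem 1.2** (Main theorem). *There is an absolute constant $C_0$ such that for every $r$ there is a deterministic polynomial-time map from Boolean formulas to total sign matrices $A$ with the following properties.*

*(i) If the formula is satisfiable, then $\mathbf{rk}_\pm(A)\le4845$ and $\mathrm R(A)\le C_0$.*

*(ii) Otherwise, $A$ is not $r$-simple. In particular, $\mathbf{rk}_\pm(A)>r$.*

The characterization of Paturi and Simon gives the following.

**Corollary 1.3.** *For every constant $c\ge15$, it is NP-hard to distinguish total functions with $\mathrm U(A)\le15$ from total functions with $\mathrm U(A)>c$.*

### 1.4 Learning theory and lower bound methods

Fix an absolute constant $\gamma>0$ such that $\mathrm R(A)\le C_0$ implies $\mathrm m(A)\ge2\gamma$. Semidefinite programming gives a polynomial-time *margin test* that accepts when $\mathrm m(A)\ge2\gamma$ and rejects when $\mathrm m(A)<\gamma$.

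**Corollary 1.4.** *Let $r\ge4845$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm distinguishes sign-rank at most $4845$ from sign-rank greater than $r$ on total matrices of margin at least $\gamma$.*

*Proof.* Given a formula, build $A$ and run the margin test. If it rejects, the formula is unsatisfiable. Otherwise the supposed algorithm decides the formula. ∎

In particular, $\mathsf P\ne\mathsf{NP}$ implies a positive answer to [HHM22, Question 6.1], which goes back to [LMSS07]. The corollary says in addition that the examples cannot be efficiently told apart from matrices of bounded sign-rank.

**Corollary 1.5.** *Let $\mathrm{lb}(A)\le\mathbf{rk}_\pm(A)$ be any lower bound such that $\{A:\mathrm{lb}(A)>4845\}$ is in $\mathsf{NP}$. Unless $\mathsf{NP}=\mathsf{coNP}$, there are total matrices of margin at least $\gamma$ and arbitrarily large sign-rank with $\mathrm{lb}(A)\le4845$.*

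*Proof.* Suppose all such matrices have sign-rank at most $r$, and apply Theorem 1.2. A formula is then unsatisfiable exactly when the margin test rejects $A$ or $\mathrm{lb}(A)>4845$. This condition is in $\mathsf{NP}$. ∎

### 1.5 Shift games and symmetric configurations

Theorem 1.2 has two ingredients. Throughout, $\Gamma$ is a finite abelian group, written additively.

**Definition 1.6.** A *shift game* is a distribution on *edges* $(w,z,a)\in W\times Z\times\Gamma$. Its *value* is the maximum of $\Pr[\lambda(z)=\lambda(w)+a]$ over all $\lambda:W\sqcup Z\to\Gamma$. It is *covered* if there are $\lambda:W\to\Gamma$ and $\lambda_1,\dots,\lambda_8:Z\to\Gamma$ such that every edge satisfies $\lambda_i(z)=\lambda(w)+a$ for some $i$.

**Theorem 1.7** (Shift games). *For every $\Gamma$ of sufficiently large order $N$, it is NP-hard to distinguish covered shift games from shift games of value at most $3N^{-1/6}$.*

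This follows by a standard long code argument [KKMO07, DMR09], with completeness measured by covering as in [DK13]. The second ingredient is the new one.

**Definition 1.8.** A *$\Gamma$-configuration* consists of a finite set $\mathcal P\subset\mathbb R^2$, a finite set $\mathcal L$ of non-vertical lines, probability measures on both, and actions of $\Gamma$ on both by permutations that preserve incidence. For $a\in\Gamma$, the sign matrix $I_a$ has $I_a(P,\ell)=1$ exactly when $P\in a\ell$.

**Theorem 1.9** (Symmetric configurations). *There are a constant $\gamma_0>0$ and a function $g:(0,1)\to\mathbb N$ with the following property. For every power of two $N$ there is a sequence of configurations with $|\Gamma|=N$ such that, for every $\delta$, all but finitely many of them satisfy:*

*(i) $\mathrm m(I_0)\ge\gamma_0$.*

*(ii) Every $S\subseteq\mathcal P$ and every $S'\subseteq\mathcal L$ of measure at least $\delta$ can be assigned lists $\Lambda(S),\Lambda(S')\subseteq\Gamma$ of size at most $g(\delta)$, so that whenever $I_a$ is constant on $S\times S'$,*
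$$(\Lambda(S)+a)\cap\Lambda(S')\neq\emptyset .$$

*(iii) There is a distribution on pairs $(P,\ell)$, called tags, each satisfying $P\in a\ell\iff a=0$. Every $f:\mathcal P\to\Gamma$ has a list $\Lambda(f)\subseteq\Gamma$ of size at most $g(\delta)$ such that, for all $a\in\Gamma$ and $f':\mathcal L\to\Gamma$,*
$$\Pr[f(aP)=f'(\ell)\notin\Lambda(f)]\le\delta .$$

It is essential that neither $\gamma_0$ nor $g$ depends on $N$. Part (i) contrasts with point–line incidence over the ordinary integers, which has no constant-cost protocol [GHRS26].

## 2 Proof of Theorem 1.7

For a pair of random variables $(X,X')$, let $T$ be the operator $f\mapsto\mathbb E[f(X)\mid X']$ on $L^2$. The *correlation* of the pair is the norm of $T$ on functions of mean zero. The pair is *compact* if $T$ is compact.

Let $\underline\Psi_\rho(x,y)$ be the probability that two $\rho$-correlated standard Gaussians lie in oppositely directed half-lines of measures $x$ and $y$. Define $\overline\Psi_\rho$ in the same way with equally directed half-lines. For $0\le\rho<1$, the function $\underline\Psi_\rho$ is positive and increasing on $(0,1]^2$. Hypercontractivity gives $\overline\Psi_\rho(x,y)\le(xy)^{1/(1+\rho)}$.

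**Theorem 2.1** (Mossel [Mos10, Theorem 1.14 and Proposition 1.15]). *For $\rho<1$ and $\alpha,\varepsilon>0$ there is $\tau>0$ with the following property. Let $(X_v,X'_v)$ be independent finite pairs, each with correlation at most $\rho$ and all nonzero probabilities at least $\alpha$. If $F(X)$ and $F'(X')$ take values in $[0,1]$ and $\min(\mathrm{Inf}_vF,\mathrm{Inf}_vF')\le\tau$ for every $v$, then*
$$\underline\Psi_\rho(\mathbb EF,\mathbb EF')-\varepsilon\le\mathbb E[FF']\le\overline\Psi_\rho(\mathbb EF,\mathbb EF')+\varepsilon.\tag{1}$$

**Lemma 2.2.** *Fix $\varepsilon>0$ and finitely many compact pairs of correlation at most $\rho<1$. In any finite product of copies of these pairs, each $[0,1]$-valued function $F$ on either side has a set $L(F)$ of boundedly many coordinates, such that (1) holds whenever $L(F)\cap L(F')=\emptyset$.*

*The bound does not depend on the number of factors. The assignment commutes with renaming coordinates and with renaming the values of finite coordinates, and it ignores dummy coordinates.*

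*Proof.* By compactness, we can discretize each infinite pair so that its operator changes by at most $\eta$ in norm. This does not increase the correlation. The product operators respect the Efron–Stein decomposition, so they differ by at most $\max_j j\rho^{j-1}\eta\le\eta/(1-\rho)$.

Average $F$ and $F'$ over the cells of the discretization. Then apply the noise operator that resamples each coordinate with probability $\eta$. The noise changes $\mathbb E[FF']$ by at most $\max_j\rho^j(1-(1-\eta)^{2j})\le2\eta/(1-\rho)$. The resulting functions have the original means and total influence at most $1/\eta$.

Take $\eta=(1-\rho)\varepsilon/6$, obtain $\tau$ from Theorem 2.1 with error $\varepsilon/2$, and list the coordinates of influence greater than $\tau$. ∎

*Proof of Theorem 1.7.* Start from a 4-to-1 game and generate an edge as follows.

1. Choose a constraint $(u,v,\pi)$. Fix an injection $\hat\pi:\Sigma\to\Sigma'\times[4]$ whose first component is $\pi$.
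2. Choose $y\in(\Gamma^2)^{\Sigma'\times[4]}$ uniformly. Independently for each $\sigma\in\Sigma$, let $x_\sigma$ be a random one of the two entries of $y_{\hat\pi(\sigma)}$.
3. Choose $a_1,a_2\in\Gamma$ uniformly. Output $w=(u,x+a_1\mathbf 1)$, $z=(v,y+a_2\mathbf 1)$, and $a=a_2-a_1$.

Suppose the original game is satisfiable. Let $\lambda$ read the entry indexed by the label of $u$, and let $\lambda_1,\dots,\lambda_8$ read the eight entries indexed by the label of $v$. These cover the shift game.

For the converse, fix any labelling $\lambda$. For $c\in\Gamma$ put
$$F_{u,c}(x)=\Pr_{a_1}[\lambda(u,x+a_1\mathbf1)-a_1=c],$$
and define $F'_{v,c}$ likewise. All these functions have mean $1/N$. Given the constraint, $\lambda$ succeeds with probability $\sum_c\mathbb E[F_{u,c}F'_{v,c}]$.

After adding dummy coordinates to $x$, we have a product of pairs of correlation $\rho=1/\sqrt2$, and $2/(1+\rho)>7/6$. Apply Lemma 2.2 with $\varepsilon=N^{-7/6}$, obtaining a list bound $m$. If $\hat\pi(L(F_{u,c}))$ misses $L(F'_{v,c})$ for every $c$, the success probability is at most $2N^{-1/6}$.

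So if the value exceeds $3N^{-1/6}$, some such lists meet on at least an $N^{-1/6}$ fraction of the constraints. Label $u$ by a random member of $\bigcup_cL(F_{u,c})$, and $v$ by the first component of a random member of $\bigcup_cL(F'_{v,c})$. This satisfies at least an $N^{-1/6}(Nm)^{-2}$ fraction of the constraints in expectation. The bound does not depend on the alphabets, so Theorem 1.1 applies. ∎

## 3 Proof of Theorem 1.2

We assume Theorem 1.9, which is proved in Section 4.

### 3.1 Choosing rows and columns independently

Matrices of small sign-rank have large monochromatic rectangles [APP+05]. We need to choose the two sides of the rectangle independently of each other. The next lemma is a form of semialgebraic regularity; compare [FPS16].

We use the Yao–Yao theorem [YY85, Leh09]. It says that for every absolutely continuous probability measure on $\mathbb R^r$, there is a partition into $2^r$ translated simplicial cones of equal measure, such that every hyperplane misses the interior of some cone.

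**Lemma 3.1.** *For every $r$ there is $\delta>0$ such that the following holds for every $r$-simple matrix $A$. To each probability measure on the rows, and each probability measure on the columns, one can associate a random subset of measure at least $\delta$. For any two such subsets $S$ of rows and $S'$ of columns, drawn independently, $A$ is constant on $S\times S'$ with probability at least $1/2$.*

*Proof.* Fix representations in $\mathbb R^r$ of the $r$ matrices. Surround each vector by a ball so small that moving the vectors within their balls changes no sign.

Draw a row from the given measure, and let $u_i$ be uniform in its $i$th ball. For each $i\in[r]$, repeat the following $m$ times: partition the current conditional law of $u_i$ by the Yao–Yao theorem, choose a cone uniformly, and condition on $u_i$ lying in it. The final event has probability $\delta=2^{-r^2m}$. Let $S$ consist of the rows with positive conditional probability. Its measure is at least $\delta$.

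Let $\Pi_i$ be the intersection of the $m$ cones chosen for $i$ with a cube containing all the balls. It has nonempty interior and at most $(r(m+2))^r$ vertices. Any fixed hyperplane meets its interior with probability at most $(1-2^{-r})^m$. Construct $S'$ and $\Pi'_i$ for the columns in the same way, and choose a nonzero interior point $y_i$ of $\Pi_i'$.

For large $m$, with probability at least $1/2$, the following holds for all $i$:

- The function $\langle\cdot,y_i\rangle$ does not change sign on $\Pi_i$.
- For each vertex $u$ of $\Pi_i$, the function $\langle u,\cdot\rangle$ does not change sign on $\Pi_i'$.

Since $y_i$ is interior, each nonzero vertex $u$ then has $\langle u,y_i\rangle\ne0$. Hence the inner product does not change sign on $\Pi_i\times\Pi_i'$. The $i$th ball of every row in $S$ meets $\Pi_i$, and likewise for the columns. So all $r$ matrices are constant on $S\times S'$. ∎

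### 3.2 The reduction

Given $r$, take $\delta$ from Lemma 3.1 and set
$$g=g(\delta),\qquad t=8g,\qquad \delta'=\frac1{32g^3},\qquad g'=g(\delta').$$
Choose a large power of two $N$ with $3g'N^{-1/6}\le\delta'$. Fix a configuration with $|\Gamma|=N$ that satisfies Theorem 1.9 for both $\delta$ and $\delta'$. All of this depends only on $r$. Now use Theorem 1.7 to turn the formula into a shift game over $\Gamma$.

**Tagging.** Draw an edge $(w,z,a)$ and an independent tag $(P,\ell)$, and output the edge $((w,aP),(z,\ell),a)$. A covered game stays covered.

A game of value at most $3N^{-1/6}$ becomes one of value at most $2\delta'$. To see this, write a labelling of the new game as functions $f_w:\mathcal P\to\Gamma$ and $f'_z:\mathcal L\to\Gamma$. By Theorem 1.9(iii), it succeeds with probability at most
$$\delta'+\Pr[f'_z(\ell)-a\in\Lambda(f_w)].$$
The second term is at most $g'$ times the old value. Indeed, in the old game one can label $w$ by a random member of $\Lambda(f_w)$, and $z$ by $f'_z(\ell)$ for a random tag.

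From now on, $W$ and $Z$ are the vertex sets of the tagged game. Each $w$ carries a point $P_w$, each $z$ carries a line $\ell_z$, and on every edge $(w,z,a)$,
$$P_w\in a'\ell_z\iff a'=a.\tag{2}$$
In particular, $w$ and $z$ determine $a$.

**Secret sharing.** The graph of the game may itself have large sign-rank, so we replace it by a simple graph. Identify $Z$ with a cyclic group. Consider tuples of *cards* $x=(x_1,\dots,x_t)$, where
$$x_k=\big(w_k,(z_{kj})_{j\ne k}\big)\in W\times Z^{t-1},\qquad z_j:=\sum_{k\ne j}z_{kj}.$$
Call $x$ a *deal* if each $(w_j,z_j)$ belongs to an edge $(w_j,z_j,a_j)$. The tuple $x_{-j}$ of all cards but the $j$th determines $z_j$ and every $w_k$ with $k\ne j$.

**The matrix.** Rows are pairs $(x,P)$, where $x$ is a deal and $P\in\mathcal P$. Columns are triples $(j,y,\ell)$, where $j\in[t]$, $y$ is a tuple of cards indexed by $[t]\setminus\{j\}$, and $\ell\in\mathcal L$. Define
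$$A\big((x,P),(j,y,\ell)\big)=\begin{cases}1& x_{-j}=y\text{ and }P\in a_j\ell,\\-1&\text{otherwise.}\end{cases}$$
Since $t$ and the configuration are fixed, $A$ is computable in polynomial time.

### 3.3 Upper bound

Suppose $\lambda,\lambda_1,\dots,\lambda_8$ cover the game. The row and the column respectively determine
$$\alpha=\sum_k\lambda(w_k),\qquad \alpha_i=\lambda_i(z_j)+\sum_{k\ne j}\lambda(w_k).$$
Let $q(w)$ be the image of the point $P_w$ under $\lambda(w)$.

When $x_{-j}=y$, equation (2) shows that $\alpha_i=\alpha+a_j$ holds exactly when $q(w_j)\in\lambda_i(z_j)\ell_{z_j}$. This happens for at least one $i$. Therefore the entry is $1$ if and only if, for some $i\in[8]$,
$$x_{-j}=y,\qquad q(w_j)\in\lambda_i(z_j)\ell_{z_j},\qquad \alpha P\in\alpha_i\ell.\tag{3}$$

**Claim 3.2.** $\mathbf{rk}_\pm(A)\le4845$.

*Proof.* Write $\alpha P=(X,Y)$, and let $\alpha_i\ell$ have slope $b_i$ and intercept $s_i$. Let $b_i^*,s_i^*$ be the slope and intercept of $\lambda_i(z_j)\ell_{z_j}$. Let $(X^*,Y^*)$ be the sum of the points $q(w_k)$ over the cards of $x$, minus the corresponding sum over the cards of $y$. It equals $q(w_j)$ when $x_{-j}=y$.

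Choose a real number $\iota_0$, and a real number $\iota(k,c)$ for each index $k$ and card $c$. Choose them so that, together with $1$, they are linearly independent over the field generated by the coordinates of the configuration. Then (3) is equivalent to the vanishing of
$$E_i=\sum_k(j-k)\iota(k,x_k)-\sum_{k\ne j}(j-k)\iota(k,y_k)+\iota_0(Y^*-b_i^*X^*-s_i^*)+(Y-b_iX-s_i).$$

For a fixed column, every $E_i$ is an affine function of the same four numbers determined by the row:

- $\sum_k\iota(k,x_k)$;
- the first coordinate of $\sum_kq(w_k)$;
- $X$;
- the sum of the remaining terms that depend only on the row.

For small $\varepsilon>0$ we have $A=\operatorname{sgn}(\varepsilon-\prod_iE_i^2)$. Polynomials of degree at most 16 in four variables form a space of dimension $\binom{20}4=4845$. ∎

**Claim 3.3.** $\mathrm R(A)$ *is bounded by an absolute constant.*

*Proof.* It suffices to test each condition in (3) at constant cost and with small constant error.

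For the first, split $[t]$ into two parts using public randomness. Alice sends a short hash of each part of $x$, and Bob checks the part that does not contain $j$. Any disagreement is detected with constant probability.

By Theorem 1.9(i) and random hyperplane rounding, incidence has a one-way public-coin protocol of cost $O(\gamma_0^{-2})$. This tests the third condition.

For the second, Alice computes the message of that protocol for every point $q(w_k)$, using the same public coins, and sends the XOR of these messages. If the first condition holds, Bob can cancel all the messages except the $j$th. ∎

### 3.4 Lower bound

Suppose $A$ is $r$-simple. We show that the tagged game has value at least $1/(8g^3)>2\delta'$, which proves part (ii).

Generate a random deal by drawing $t$ independent edges and splitting each $z_j$ into uniformly random shares with the correct sum. Each $x$ indexes a block of rows that is a copy of $\mathcal P$. Each $(j,y)$ indexes a block of columns that is a copy of $\mathcal L$. The submatrix between the blocks $x$ and $(j,x_{-j})$ is $I_{a_j}$.

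Apply Lemma 3.1 independently to all blocks, and then apply Theorem 1.9(ii). After fixing a suitable outcome, we obtain lists of size at most $g$ with
$$\Pr_{x,j}\big[\Lambda(x)\cap(\Lambda(j,x_{-j})-a_j)\ne\emptyset\big]\ge\tfrac12 .$$

If $m$ indices $j$ succeed for a given $x$, then at least $m^2/g-t$ ordered pairs of distinct indices succeed through the same member of $\Lambda(x)$. The expectation of this quantity is at least $t^2/(4g)-t=t^2/(8g)$. Now pick a random member $\lambda(j,y)$ of each column list. It follows that for some $j\ne k$ and some outcome,
$$\Pr_x\big[\lambda(j,x_{-j})-a_j=\lambda(k,x_{-k})-a_k\big]\ge\frac1{8g^3}.\tag{4}$$

Consider all the edges other than the $j$th, together with their shares, and the shares $z_{ij}$ with $i\notin\{j,k\}$. These data are independent of the $j$th edge, so we can fix them while preserving (4).

Now $x_{-j}$ is a function of $z_j$ alone. The tuple $x_{-k}$ omits the share $z_{kj}$, so it is a function of $w_j$ alone. The shift $a_k$ is fixed. Thus $z_j\mapsto\lambda(j,x_{-j})$ and $w_j\mapsto\lambda(k,x_{-k})-a_k$ form a labelling of value at least $1/(8g^3)$. ∎

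## 4 Proof of Theorem 1.9

We take points and lines with coordinates in a ring of algebraic integers. We then show that a random incidence behaves like a product of independent incidences, one at each place of the field, so that Lemma 2.2 applies.

Gaussian smoothing on lattices comes from [MR07], and it was combined with fields of bounded root discriminant in [PR07]. Class field towers were used to build planar configurations in the disproof of the unit distance conjecture [Ope26a].

### 4.1 The fields

**Theorem 4.1** (Golod and Shafarevich; see [Roq67]). *Some real quadratic field has an infinite tower of Hilbert 2-class fields.*

Every level $K$ of this tower is totally real and Galois over $\mathbb Q$. Its Galois group $G$ is a 2-group, and all ramification indices are at most 2. Its discriminant is $\Delta^n$, where $n=|G|$ and $\Delta$ is an absolute constant.

A maximal normal abelian subgroup $G_0$ of a 2-group is its own centralizer, so $n\le|G_0|\cdot|G_0|!$. For large $n$ we can therefore choose an abelian subgroup $\Gamma\le G$ of order $N$. Asymptotic notation refers to $n\to\infty$ with all other parameters fixed. The letter $C$ denotes absolute constants.

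The $n$ real embeddings, or *infinite places*, make the ring of integers $\mathcal O$ a lattice in $\mathbb R^n$. Operations on vectors are coordinatewise. The dual lattice $\mathfrak a^*$ of a nonzero ideal $\mathfrak a$ is a fractional ideal of norm $1/(\Delta^n\operatorname{Nm}\mathfrak a)$. For $w\in\mathbb R^n_{>0}$, let $\varphi_w$ be the density of independent centred Gaussians with standard deviations $w_v$.

**Lemma 4.2.** *Suppose $L:=\Delta^{-1}\big(\prod_vw_v/\operatorname{Nm}\mathfrak a\big)^{1/n}\ge3$. Then, for every $c\in\mathbb R^n$,*
$$\sum_{0\ne\xi\in\mathfrak a^*}e^{-\|w\xi\|^2}\le e^{-L^2n/2},\qquad\sum_{x\in c+\mathfrak a}\varphi_w(x)=\frac{1\pm2^{-n}}{\operatorname{covol}(\mathfrak a)}.$$

*Proof.* By the AM–GM inequality, the lattice $w\mathfrak a^*$ has minimum distance at least $L\sqrt n$. A packing argument bounds the first sum by $\sum_{i\ge1}(2i+3)^ne^{-i^2L^2n}\le e^{-L^2n/2}$. The second statement follows by Poisson summation. ∎

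Let $D_w$ be the distribution on $\mathcal O$ proportional to $\varphi_w$. Set $H=6\Delta$.

**Lemma 4.3.** *Suppose all $w_v\ge H$. Let $x\sim D_w$ and $z=x/w$.*

*(a) The vector $z$ is subgaussian: $\mathbb Ee^{\langle u,z\rangle}\le e^{\|u\|^2/2}$ for all $u$.*

*(b) Every residue class modulo $\mathfrak a$ has probability at most $2\max(1/\operatorname{Nm}\mathfrak a,2^{-n})$. In particular, every atom has probability $o(1)$.*

*(c) Let $\theta=e^{-\sqrt n}$ and $\tilde z=\sqrt{1-\theta^2}\,z+\theta z'$, where $z'$ is an independent standard Gaussian vector. Suppose $k$ and $\operatorname{Nm}\mathfrak a$ are bounded. Then any $k$ coordinates of $\tilde z$, together with $x\bmod\mathfrak a$, have density $1+O(2^{-n})$ with respect to independent standard Gaussians and a uniform residue.*

*Proof.* By Poisson summation, a Gaussian sum over a coset of a lattice is largest for the zero coset. Completing the square gives (a).

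For (b), use $\varphi_w\le m^n\varphi_{mw}$, where $m\ge1$ is the least number for which Lemma 4.2 applies to $mw$ and $\mathfrak a$. If $m>1$, then $m^n/\operatorname{Nm}\mathfrak a\le2^{-n}$.

For (c), complete the square in the $k$ chosen coordinates. The joint density is the standard Gaussian density times a Gaussian sum over a coset of $\mathfrak a$, divided by $\sum_{\mathcal O}\varphi_w$. In the new sum, $k$ of the widths are multiplied by $\theta$. Lemma 4.2 applies because $(\theta^k/\operatorname{Nm}\mathfrak a)^{1/n}\to1$. ∎

### 4.2 The configuration and its margin

Let $J$ be a sufficiently large absolute constant, and let $Q$ be sufficiently large in terms of $J$. Draw $X\sim D_Q$, $Y\sim D_{QH}$, and $b\sim D_H$ independently, and put $s=Y-bX$. The point $P=(X,Y)$ lies on the line $\ell$ with slope $b$ and intercept $s$. Plain $\mathbb E$, $\Pr$, and $\|\cdot\|_2$ refer to this law, which is invariant under $G$.

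Define normalized coordinates
$$p=\Big(\frac XQ,\frac Y{QH}\Big),\qquad\beta=\frac bH,\qquad w(b)=QH\sqrt{1+\beta^2},\qquad\sigma=\frac s{w(b)}=\frac{p_2-\beta p_1}{\sqrt{1+\beta^2}}.$$
The vectors $p_1,p_2,\beta$ are subgaussian, and so is $\sigma$ for each fixed $b$.

Call a vector $z$ *tame* if $\sum_vz_v^8\le C_1n$. Here $C_1$ is an absolute constant for which a subgaussian vector is tame with probability at least $15/16$. Let $\mathcal P$ consist of the points with $p_1,p_2$ tame, and $\mathcal L$ of the lines with $\beta,\sigma$ tame. Both sets are finite and $G$-invariant, and each has probability at least $7/8$. Give them the conditional measures, and draw them in $\mathbb R^2$ using any one embedding of $K$.

*Proof of Theorem 1.9(i).* For an arbitrary point in $\mathcal P$ and line in $\mathcal L$, consider
$$\frac1n\sum_v(Y-bX-s)_v^2=\frac1n\sum_v\big\langle(Y_v,X_v,1)^{\otimes2},(1,-b_v,-s_v)^{\otimes2}\big\rangle .$$
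This is zero for an incident pair. Otherwise it is at least 1, since a nonzero algebraic integer has norm of absolute value at least 1. By tameness, it is the inner product of two vectors of length at most $C$. Subtracting it from $1/2$ gives a representation with constant margin. ∎

Let $\nu_b$ be the law of $s$ given $b$. Completing the square turns the sum over $X$ into a Gaussian sum with widths $Q/\sqrt{1+\beta^2}$. If $\beta$ is tame, then $\prod_v(1+\beta_v^2)\le C^n$, and Lemma 4.2 gives
$$\nu_b(s)=(1+O(2^{-n}))\operatorname{covol}(\mathcal O)\,\varphi_{w(b)}(s).\tag{5}$$

### 4.3 A product model

Fix a large cutoff $d$. The *places* are now the infinite places and the prime ideals $\mathfrak p$ of norm at most $d$. The local coordinates of a point are $p_v\in\mathbb R^2$ and $(X,Y)\bmod\mathfrak p^d$. Those of a line are $(\beta_v,\sigma_v)$ and $(b,s)\bmod\mathfrak p^d$.

In the *model*, different places are independent. The variables $p_v,\beta_v$ are standard Gaussian, the residues of $X,Y,b$ are uniform, and $\sigma,s$ are given by the formulas above. Then $(\beta_v,\sigma_v)$ is standard Gaussian and the residues of $(b,s)$ are uniform. Write $\mathbb E_*$ and $\|\cdot\|_*$ for expectation and $L^2$ norm in the model. Let $T$ be its conditional expectation operator from points to lines.

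The operator $T^*T$ averages, over the slope, the projection onto functions of the intercept. For two slopes put
$$\rho_v=\frac{1+\beta_v\beta'_v}{\sqrt{(1+\beta_v^2)(1+\beta_v'^2)}}.$$
Let $m_j=\mathbb E_*\rho_v^{2j}$ for independent slopes. Then $m_1<1$, and $m_j$ decreases to 0.

At an infinite place, each projection preserves the Hermite space of degree $j$ and has rank one on it. The unit vectors for two slopes have inner product $\rho_v^j$. Hence $T^*T$ has Hilbert–Schmidt norm $\sqrt{m_j}$ on this space.

The *conductor* of a character of finite order of $\mathcal O$, or of $\mathcal O^2$, is the largest ideal $\mathfrak f$ such that the character factors through reduction modulo $\mathfrak f$. At the finite places, $T^*T$ is diagonal in the basis of characters. A character of conductor $\mathfrak f$ is a function of the intercept for at most one slope modulo $\mathfrak f$, so its eigenvalue is at most $1/\operatorname{Nm}\mathfrak f$.

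Thus all the local pairs are compact, with correlation at most the absolute constant $\rho_0=\max(m_1^{1/4},2^{-1/2})<1$. For fixed $d$, they come from a finite list.

Let $\mathcal W$ be spanned by the products of a polynomial in $p$ of degree at most $d$ and a character of $\mathcal O^2$ whose conductor has norm at most $d$. This space is invariant under $G$ and under complex conjugation, and has dimension $n^{O(1)}$. Fix a basis $(c_\alpha)$ of it that is orthonormal in the model. Put
$$\varepsilon_d=\max\big(2/d,\ m_1^{\lfloor\sqrt d\rfloor},\ m_{\lfloor\sqrt d\rfloor}\big),$$
which tends to 0 with $d$.

A multi-degree of total size greater than $d$ has at least $\lfloor\sqrt d\rfloor$ nonzero entries, or one entry at least that large. So $T$ has norm at most $\varepsilon_d^{1/4}$ on $\mathcal W^\perp$. For $[0,1]$-valued $F$ and $F'$ this gives
$$\Big|\mathbb E_*[FF']-\sum_\alpha\mathbb E_*[Fc_\alpha]\,\mathbb E_*[F'\,\overline{Tc_\alpha}]\Big|\le\varepsilon_d^{1/4}.\tag{6}$$

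### 4.4 High frequencies

We now prove the analogue of (6) for the actual configuration. Let $h_j$ be the orthonormal Hermite polynomials. A *frequency* is a pair $\omega=(\mathbf j,\chi)$, where $\mathbf j\in\mathbb Z_{\ge0}^n$ and $\chi$ is a character of $\mathcal O$ of finite order, with conductor $\mathfrak f$. Put
$$e_\omega(\ell)=\chi(s)\prod_vh_{j_v}(\sigma_v).$$
Call $\omega$ *low* if $\sum_vj_v\le d$ and $\operatorname{Nm}\mathfrak f\le d$. Let $\Omega$ be the much larger set of frequencies with $\prod_v(1+j_v)\le J^n$ and $\operatorname{Nm}\mathfrak f\le J^n$.

**Lemma 4.4.** *If $\beta$ is tame, the Gram matrix of $(e_\omega)_{\omega\in\Omega}$ in $L^2(\nu_b)$ is within $O(2^{-n})$ of the identity in operator norm.*

*Proof.* There are at most $J^{2n}\zeta(2)^n$ choices of $\mathbf j$, and at most $J^{3n}\zeta_K(2)\le J^{3n}\zeta(2)^n$ choices of $\chi$. Hence $|\Omega|\le(3J^5)^n$. By (5), it suffices to use the weights $\operatorname{covol}(\mathcal O)\varphi_w$, where $w=w(b)$.

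For a standard Gaussian $z$, let $\psi_{jj'}(\eta)=\mathbb E[h_j(z)h_{j'}(z)e^{i\eta z}]$, and put $m=j+j'$. Hypercontractivity gives $\|h_jh_{j'}\|_2\le3^{m/2}$. The part of $e^{i\eta z}$ of degree at most $m$ has squared norm
$$e^{-\eta^2}\sum_{k\le m}\frac{\eta^{2k}}{k!}\le2^me^{-\eta^2/2}.$$
So $|\psi_{jj'}(\eta)|\le6^{m/2}e^{-\eta^2/4}$. Since also $|\psi_{jj'}|\le1$, we may take $(m+1)$st roots of this bound to get
$$|\psi_{jj'}(\eta)|\le3\exp\Big(-\frac{\eta^2}{4(1+j)(1+j')}\Big).$$

By Poisson summation, $\langle e_\omega,e_{\omega'}\rangle$ is the sum of $\prod_v\psi_{j_vj'_v}(2\pi w_v\xi_v)$ over a coset of $\mathcal O^*$ contained in $(\mathfrak f\mathfrak f')^*$. This coset contains zero exactly when $\chi=\chi'$, and the term $\xi=0$ gives the identity matrix.

For the other terms, apply Lemma 4.2 with widths $w_v/\sqrt{(1+j_v)(1+j_v')}$. They contribute at most $3^ne^{-L^2n/2}$, where $L\ge QH/(\Delta J^3)$. For large $Q$, this is at most $2^{-n}/|\Omega|$. ∎

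From now on, $f:\mathcal P\to[0,1]$ and $f':\mathcal L\to[0,1]$ are extended by zero. All error terms are uniform in these functions. For a function $u$ on lines, write $\hat u_b(\omega)=\mathbb E[u\overline{e_\omega}\mid b]$. Define
$$f'_{\rm low}(\ell)=\sum_{\omega\text{ low}}\hat f'_b(\omega)e_\omega(\ell).$$

**Lemma 4.5.** $\big|\mathbb E[f\cdot(f'-f'_{\rm low})]\big|\le5\varepsilon_d^{1/4}\|f\|_2\|f'\|_2+o(1)$.

*Proof.* Let $u=f'-f'_{\rm low}$. It is real, and it vanishes unless $\beta$ is tame. By Lemma 4.4,
$$\sum_{\omega\in\Omega}|\hat u_b(\omega)|^2\le18\,\mathbb E[f'^2\mid b],\qquad\sum_{\omega\text{ low}}|\hat u_b(\omega)|^2=o(1).\tag{7}$$
By Cauchy–Schwarz, it suffices to bound $\mathbb E[u(\ell)u(\ell')]$, where $\ell$ and $\ell'$ pass through the same random point and have independent slopes $b,b'$.

*The law of two intercepts.* Fix $b\ne b'$ with $\beta,\beta'$ tame. The intercepts satisfy $s\equiv s'\pmod{b-b'}$, and each such pair comes from exactly one point of $\mathcal O^2$. The Jacobian of the map $(X,Y)\mapsto(s,s')$ is $|\operatorname{Nm}(b-b')|$, which is also the number of characters modulo $b-b'$. By (5) and Mehler's formula, the probability of $(s,s')$ is therefore
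$$(1+O(2^{-n}))\,\nu_b(s)\nu_{b'}(s')\sum_\omega\kappa_\omega(b,b')\overline{e_\omega(\ell)}e_\omega(\ell'),\qquad\kappa_\omega(b,b')=\mathbf 1[b-b'\in\mathfrak f]\prod_v\rho_v^{j_v}.$$
Dropping the factor $1+O(2^{-n})$ changes our expectation by $o(1)$.

*Frequencies outside $\Omega$.* By tameness, $|\operatorname{Nm}(b-b')|\le(CH)^n\le J^n$. So only the condition on $\mathbf j$ can fail. Moreover,
$$\prod_v(1-|\rho_v|)\ge2^{-n}\prod_v\frac{(\beta_v-\beta'_v)^2}{(1+\beta_v^2)(1+\beta_v'^2)}\ge(CH^2)^{-n},$$
because $|\operatorname{Nm}(b-b')|\ge1$.

Use Cramér's inequality $|h_j(z)|\le2e^{z^2/4}$ and the identity $\sum_j(1+j)|\rho|^j=(1-|\rho|)^{-2}$. The terms outside $\Omega$ have total absolute value at most
$$(CH)^nJ^{-n}e^{(\|\sigma\|^2+\|\sigma'\|^2)/4}\prod_v(1-|\rho_v|)^{-2}\le\Big(\frac{CH^5}J\Big)^ne^{(\|\sigma\|^2+\|\sigma'\|^2)/4}.$$
We have $|u|\le n^{O(1)}(1+\|\sigma\|)^d$, and subgaussianity gives $\mathbb E[e^{\|\sigma\|^2/3}\mid b]\le3^{n/2}$. Hence $\mathbb E[|u|e^{\|\sigma\|^2/4}\mid b]\le2^n$ for large $n$. These terms therefore contribute $o(1)$ when $J$ is a large absolute constant.

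Since $\Pr[b=b']=o(1)$, we conclude that
$$\mathbb E[u(\ell)u(\ell')]=\sum_{\omega\in\Omega}\mathbb E_{b,b'}\big[\kappa_\omega\hat u_b(\omega)\overline{\hat u_{b'}(\omega)}\big]+o(1)\le\sum_{\omega\in\Omega}(\mathbb E\kappa_\omega^2)^{1/2}\,\mathbb E_b|\hat u_b(\omega)|^2+o(1).$$

*Frequencies in $\Omega$ that are not low.* Each of these has $\mathbb E\kappa_\omega^2\le\varepsilon_d+o(1)$, uniformly. If $\operatorname{Nm}\mathfrak f>d$, this follows from Lemma 4.3(b). Otherwise, keep only $\lfloor\sqrt d\rfloor$ factors $\rho_v^2$, or a single factor $\rho_v^{2\lfloor\sqrt d\rfloor}$, and use Lemma 4.3(c).

By (7), the last sum is at most $18\sqrt{\varepsilon_d}\,\|f'\|_2^2+o(1)$, which proves the lemma. ∎

For fixed $b$ and low $\omega$, the value of $e_\omega$ on the line through $P$ with slope $b$ is a function of $P$ in $\mathcal W$. Write it as $\sum_\alpha t_{\omega\alpha}(b)c_\alpha(P)$. This is an algebraic identity, so it holds both on the lattice and in the model. In the model, it gives $Tc_\alpha=\sum_{\omega\text{ low}}\overline{t_{\omega\alpha}(b)}e_\omega$. Substituting into the definition of $f'_{\rm low}$ and applying Lemma 4.5, we obtain
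$$\Big|\mathbb E[ff']-\sum_\alpha\mathbb E[fc_\alpha]\,\mathbb E[f'\,\overline{Tc_\alpha}]\Big|\le5\varepsilon_d^{1/4}+o(1).\tag{8}$$

*Proof of Theorem 1.9(iii).* Let $a\in\Gamma$ be nonzero. The event $aP=P$ forces two specified coordinates of $X$ to agree, so it has probability $o(1)$ by Lemma 4.3(c). If $aP\ne P$, at most one slope puts $aP$ on $\ell$.

Define the tags by conditioning our random incidence on the events $P\in\mathcal P$, $\ell\in\mathcal L$, and $aP\notin\ell$ for all nonzero $a\in\Gamma$. For large $n$, these events hold together with probability at least $1/2$.

For fixed $b$, the square of $f'_{\rm low}$ is a combination of frequencies in $\Omega$. By Lemma 4.4, its fourth moment is within a factor $1+o(1)$ of the corresponding moment in the model. Hypercontractivity bounds its $L^4$ norm by $C_d\,\mathbb E[f'^2\mid b]^{1/2}$, where $C_d$ depends only on $d$. If $f$ is the indicator of a set of probability at most $\eta$, Hölder's inequality and Lemma 4.5 now give
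$$\mathbb E[ff']\le\big(C_d\eta^{1/4}+5\varepsilon_d^{1/4}\big)\|f\|_2\|f'\|_2+o(1).$$

Choose $d$, and then $\eta$, so that the coefficient is at most $\delta/3$. Given a map $\mathcal P\to\Gamma$, list the at most $1/\eta$ values that it takes with probability greater than $\eta$. Composing the map with $a$ does not change these probabilities. Sum the last inequality over the unlisted values and apply Cauchy–Schwarz. The total is at most $\delta/3+o(1)$, and conditioning at most doubles it. ∎

### 4.5 Low frequencies

It remains to match the coefficients in (6) and (8). We use the following theorem.

**Theorem 4.6** (Kane [Kan11]). *For all $m$ and $\eta>0$ there is $k$ such that, for every polynomial $\Phi$ of degree at most $m$ in any number of variables, $\mathbb E\operatorname{sgn}\Phi$ changes by at most $\eta$ when independent standard Gaussians are replaced by $k$-wise independent standard Gaussians.*

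**Lemma 4.7.** *For every $f:\mathcal P\to[0,1]$ there is a $[0,1]$-valued function $F$ on the points of the model such that*
$$|\mathbb E[f\Phi]-\mathbb E_*[F\Phi]|\le o(1)\|\Phi\|_*\qquad\text{for all }\Phi\in\mathcal W.$$
*The same holds for functions on lines, with $T\mathcal W$ in place of $\mathcal W$.*

*Proof.* It suffices to treat real $\Phi$ with $\|\Phi\|_*=1$. For lines, (5) allows us to take $s\sim D_{w(b)}$ exactly. This costs $o(1)$, since $f'$ is supported on $\mathcal L$, where $|\Phi|\le n^{O(1)}$. The two cases are then identical.

*Making the coordinates $k$-wise independent.* Fix $k$, and add the noise of Lemma 4.3(c) to the real coordinates. This changes $\mathbb E[f\Phi]$ by $n^{O(1)}\theta=o(1)$, because $\Phi$ is a sum of $n^{O(1)}$ terms with polynomially bounded derivatives.

Each set $I$ of at most $k$ places now has marginal density $\mu_I=1+O(2^{-n})$ relative to the model. We correct the error as in [AGM03]. Put
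$$q=\sum_{0<|I|\le k}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\mu_{I'}.$$
Then $|q|\le n^{O(1)}2^{-n}$. With probability $1/n$, discard the sample, set $f=0$, and draw instead from the density $1-(n-1)q$ relative to the model. In the resulting random vector $\mathbf z$, any $k$ places have exactly their model distribution.

*Applying Kane's theorem.* The Efron–Stein components of $\Phi$ involve at most $2d$ places. They lie in tensor products of finite-dimensional spaces of mean-zero local functions, drawn from a finite list.

Encode each finite coordinate by a Gaussian, sampled from a suitable interval. Approximate each local space, linearly and within $\eta$ in $L^2$, by mean-zero polynomials. By orthogonality of the components, this turns $\Phi$ into a polynomial $\tilde\Phi$ of degree $O_{d,\eta}(1)$ with
$$\|\Phi-\tilde\Phi\|_*\le(1+\eta)^{2d}-1.$$
If $k\ge4d$, the same bound holds under $\mathbf z$.

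For large $k$, Theorem 4.6 shows that the distribution functions of $\tilde\Phi$ under the two laws differ by at most $\eta$ almost everywhere. Both laws have bounded second moment. Writing $\Phi_+=\max(\Phi,0)$, we get
$$\mathbb E[f\Phi(\mathbf z)]\le\mathbb E[\Phi(\mathbf z)_+]\le\mathbb E_*[\Phi_+]+O_d(\sqrt\eta).$$

*Separation.* The functionals $\Phi\mapsto\mathbb E_*[F\Phi]$ with $0\le F\le1$ form a convex set whose support function is $\mathbb E_*[\Phi_+]$. By the separation theorem, one of them is within $O_d(\sqrt\eta)$ of $\Phi\mapsto\mathbb E[f\Phi(\mathbf z)]$. Undoing the noise and the factor $1-1/n$ costs $o(1)$. Since $\eta$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 1.9(ii).* Put $c=\underline\Psi_{\rho_0}(\delta/4,\delta/4)>0$, and choose $d$ with $6\varepsilon_d^{1/4}<c/3$. Let $F$ and $F'$ be the functions that Lemma 4.7 assigns to the indicators of $S$ and $S'$. Their means are at least $\delta/4$ for large $n$. Apply Lemma 2.2 with error $c/3$ to obtain sets of places $L(F)$ and $L(F')$.

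Choose a representative of each $\Gamma$-orbit of places. Define
$$\Lambda(S)=\{\alpha\in\Gamma:\alpha v\text{ is a representative for some }v\in L(F)\},$$
and define $\Lambda(S')$ from $L(F')$ in the same way. Infinite places have trivial stabilizer. The stabilizer of a prime is its decomposition group, which has order at most $2\log_2d$. The sizes of the lists are therefore bounded in terms of $\delta$ alone.

Suppose $I_a$ is constant on $S\times S'$. Both sets have at least two elements, and two distinct points lie on at most one line. So the constant is $-1$, and $\mathbb E[\mathbf 1_S(aP)\mathbf 1_{S'}(\ell)]=0$.

Since $G$ acts isometrically on $\mathcal W$, the function $F\circ a$ satisfies Lemma 4.7 for $\mathbf 1_S\circ a$. Both coefficient vectors in (6) have Euclidean norm at most 1. Comparing (6) with (8) gives
$$\mathbb E_*[(F\circ a)F']\le6\varepsilon_d^{1/4}+o(1)<2c/3 .$$

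By Lemma 2.2, some $v\in L(F')$ satisfies $av\in L(F)$. Choose $\alpha\in\Gamma$ that carries $av$ to its representative. Then $\alpha\in\Lambda(S)$ and $\alpha+a\in\Lambda(S')$. ∎

## 5 Concluding remarks

We have not optimized the constant $4845$. Replacing Theorem 1.1 by the 2-to-1 theorem of [Ope26b] leaves four factors in Claim 3.2 and lowers it to $\binom{12}4=495$. Since sign-rank 2 can be recognized in polynomial time, the best possible constant would be 3.

**Question 5.1.** *Is it NP-hard, for every $r$, to distinguish total matrices of sign-rank 3 from total matrices of sign-rank greater than $r$?*

Our proof treats $r$ as a constant and gives no explicit rate of growth with the size of the matrix. On $n\times n$ matrices of constant margin, semidefinite programming followed by a random projection finds a representation in dimension $O(\log n)$.

**Question 5.2.** *Given a total $n\times n$ matrix with constant margin and constant sign-rank, can one find a representation in dimension $o(\log n)$ in polynomial time?*
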